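# The Long-Run Privacy Cost of Stochastic Gradient Langevin Dynamics for Non-Log-Concave Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the rate at which stochastic gradient Langevin dynamics (SGLD) loses differential privacy on non-convex losses. With $n$ data points and step sizes $\eta_k$, composition gives a privacy parameter of order $n^{-1}(\sum_k\eta_k)^{1/2}$. For bounded, Lipschitz and smooth losses, any mini-batch size and any non-increasing schedule, we improve this to $n^{-1}(1+\sum_k\eta_k^3)^{1/2}$ for the last iterate. The prefactor is polynomial in the dimension, the inverse temperature and logarithmic terms, and no convexity, isoperimetry or mixing is assumed. For smoother losses and $K$ steps of size $\eta$, the sum improves to $K(\nu^2\eta^3+\eta^5)$, where $\nu=(n-B)/(B(n-1))$ and $B$ is the mini-batch size. A one-dimensional example attains this rate, up to logarithms, for every $B$.

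## 1 Introduction

Let $f=n^{-1}\sum_{i=1}^n f_i$ be an empirical loss on $\mathbb R^d$. The Langevin diffusion

$$dX_t=-\nabla f(X_t)\,dt+\sqrt{2/\beta}\,dB_t \tag{1.1}$$

preserves the Gibbs measure $\pi\propto e^{-\beta f}$. SGLD (Welling and Teh, 2011) discretizes (1.1) and estimates $\nabla f$ from a mini-batch. Zou, Xu and Gu (2021) proved that SGLD samples non-log-concave targets with any mini-batch size, by comparing it with a reversible chain. Their guarantee needs a total time $\sum_k\eta_k$ of at least $\beta\rho^{-2}$, where the Cheeger constant $\rho$ can be exponentially small.

We ask how much such a long run reveals about one data point. The target reveals little: if $|f_i|\le M$, one sample from $\pi$ is $(4\beta M/n)$-differentially private (McSherry and Talwar, 2007). For SGLD, composition gives a privacy parameter of order $n^{-1}(\sum_k\eta_k)^{1/2}$. At the horizon above, this is useful only when $n\gg1/\rho$. Bounds based on mixing also involve inverse isoperimetric constants.

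We show that the growth of the privacy loss is governed by the distance between SGLD and a reversible process. The Cheeger constant is not needed. Our contributions are as follows, with factors polynomial in $d$, $\beta$, the loss parameters and logarithms suppressed.

- For bounded, Lipschitz and smooth losses, releasing $N$ iterates of unmodified SGLD has privacy parameter $n^{-1}(N+\sum_k\eta_k^3)^{1/2}$. The result extends to the dissipative losses of Zou et al. (2021).
- With eight bounded derivatives and a constant step size, the parameter is $n^{-1}(N+K\nu^2\eta^3+K\eta^5)^{1/2}$. Composition gives the same order for all mini-batch sizes, whereas the true long-run cost is larger for small batches.
- We prove matching lower bounds. For every mini-batch size, the last iterate is private in the worst case for $\tilde\Theta\big(n^2/(\nu^2\eta^3+\eta^5)\big)$ steps. Composition certifies only about $n^2/\eta$ steps.

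Our bounds are sharp in $n$, $K$, the step size and, in the smoother case, the batch size. The polynomial in $d$ and $\beta$ has large degree, and we have not optimized it.

**Notation.** We write $|\cdot|$ for the Euclidean norm and $\|\nabla^jf\|$ for the operator norm of a derivative tensor. For complex vectors, $u\cdot v=\sum_iu_iv_i$, without conjugation. The space $C_b^\infty$ consists of smooth bounded functions with bounded derivatives of every order. The letters $c,C$ denote positive absolute constants that may change from line to line. We write $\mu\approx_{\varepsilon,\delta}\mu'$ if $\mu(A)\le e^\varepsilon\mu'(A)+\delta$ and $\mu'(A)\le e^\varepsilon\mu(A)+\delta$ for all measurable $A$.

## 2 Related Work

Non-asymptotic guarantees for SGLD on non-convex losses were given by Raginsky et al. (2017), Zhang et al. (2017), Xu et al. (2018) and Zou et al. (2021). Vollmer et al. (2016) identified the contribution of the mini-batch covariance to its bias. Paulin and Whalley (2026) prove first-order bias bounds for strongly log-concave targets. A bias bound does not by itself give privacy of order $1/n$, because the bias does not decrease with $n$.

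Accounting in terms of $\sum_k\eta_k$ appears in the privacy analysis of Wang et al. (2015) and the stability analysis of Mou et al. (2018), and it remains in use (Ge et al., 2026). For convex losses, the privacy loss of the last iterate can stop growing (Chourasia et al., 2021; Altschuler and Talwar, 2022).

For non-convex losses, Asoodeh and Diaz (2023) and Chien and Li (2025) obtain convergent bounds that depend on the diameter of the domain. Bertazzi et al. (2025) obtain time-uniform bounds for a class of non-convex potentials through Girsanov's theorem. The time-uniform generalization bounds of Li et al. (2020) and Farghly and Rebeschini (2021) have exponential constants. Harel et al. (2025) avoid these constants for the diffusion and prove a generalization bound of order $\sqrt{\beta/n}$. To our knowledge, none of these works gives SGLD a privacy bound that scales as $1/n$, has polynomial constants, and grows more slowly than composition.

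Several of our tools are classical.

- Weak error expansions go back to Talay and Tubaro (1990). We also use the splitting of Strang (1968) and the modified loss $f+\frac\eta4|\nabla f|^2$ of Barrett and Dherin (2021).
- Complex perturbations of sectorial forms are treated by Kato (1966).
- Gaining a small factor from a polynomial inequality is the idea of the polynomial method; see Chen et al. (2024).
- Lemma 6.5 is in the spirit of thermodynamic uncertainty relations (Koyuk and Seifert, 2020).
- The mini-batch part of our lower bound is a ratchet of the type studied by Büttiker (1987).

## 3 Review of the SGLD Algorithm

A dataset is a list of losses $\mathcal D=(f_1,\dots,f_n)$ with $n\ge2$. Two datasets are *adjacent* if they differ in one entry.

> **Algorithm 1 (SGLD).** Draw $x_0$ from a law that does not depend on $\mathcal D$. For $k=0,\dots,K-1$, independently draw a uniform subset $I_k\subseteq[n]$ of size $B$ and $\xi_k\sim\mathcal N(0,I_d)$, and set
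> $$x_{k+1}=x_k-\frac{\eta_k}{B}\sum_{i\in I_k}\nabla f_i(x_k)+\sqrt{2\eta_k/\beta}\;\xi_k .$$
> Output $(x_{k_1},\dots,x_{k_N})$ for indices $k_1<\dots<k_N=K$ fixed in advance.

The case $N=1$ is the last iterate. The covariance of the mini-batch gradient equals the empirical covariance of the $\nabla f_i$ multiplied by

$$\nu=\frac{n-B}{B(n-1)} .$$

Thus $\nu=1$ for $B=1$, $\nu\asymp1/B$ for $B\le n/2$, and $\nu=0$ for $B=n$.

## 4 Main Results

**Definition 4.1 (Differential privacy).** An algorithm is $(\varepsilon,\delta)$-private on a class of datasets if its output laws satisfy $\mu_{\mathcal D}\approx_{\varepsilon,\delta}\mu_{\hat{\mathcal D}}$ for all adjacent $\mathcal D,\hat{\mathcal D}$ in the class.

This implies $\|\mu_{\mathcal D}-\mu_{\hat{\mathcal D}}\|_{TV}\le e^\varepsilon-1+\delta$. Hence our upper bounds are also bounds on uniform stability for bounded test losses.

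**Assumption 4.2 (Boundedness).** Every loss satisfies $|f_i|\le M$ and $|\nabla f_i|\le G$.

**Assumption 4.3 (Smoothness).** Every $\nabla f_i$ is $L$-Lipschitz.

Fix $\delta\in(0,1)$ and a number $\bar L\ge\max\{L,\beta G^2\}$, and put

$$\Lambda=d+\beta M+\log(eKn/\delta).$$

**Theorem 4.4.** Under Assumptions 4.2 and 4.3, let the step sizes be non-increasing with $\bar L\eta_0\le1/\Lambda$. For every mini-batch size, Algorithm 1 is $(\varepsilon,\delta)$-private with

$$\varepsilon=\frac{\Lambda^C}{n}\Big(N+\sum_{k<K}(\bar L\eta_k)^3\Big)^{1/2},$$

provided that $\varepsilon\le1$.

The first term charges each released iterate once, however much time has passed since the previous release. The second term is the accumulated squared error of SGLD relative to the diffusion. That error is of order $\eta$ per unit time, and a unit of time contains $1/\eta$ steps.

Dissipativity can replace boundedness.

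**Corollary 4.5.** Consider datasets satisfying Assumption 4.3, $|\nabla f_i(0)|\le G_0$, and $\nabla f(x)\cdot x\ge m|x|^2-b_0$, where $m>0$ and $b_0\ge0$. Suppose $|x_0|\le R_0$. Set

$$R^2=R_0^2+\frac{C(\beta b_0+d+\log(eK/\delta))}{\beta m},\qquad G=C(LR+G_0),\qquad M=RG,\qquad \bar L=\frac GR+\beta G^2 .$$

With these values, and the step-size conditions and $\varepsilon\le1$ of Theorem 4.4, Algorithm 1 is $(\varepsilon,5\delta)$-private.

**Remark 4.6.** The step size and iteration count in the $\tilde O(\epsilon^{-2})$ sampling guarantee of Zou et al. (2021) satisfy $K\eta^2=\tilde O(1)$. For that run, $\rho$ enters Corollary 4.5 only through $\log K$. Privacy therefore needs a sample size polynomial in $\log(1/\rho)$, where composition needs one of order $1/\rho$.

We next show that the growth in $K$ cannot be removed.

**Theorem 4.7.** Let $d=\beta=1$, $x_0=0$, $n\ge4$ and $1\le B\le n$. Let the step sizes be non-increasing with $\eta_0\le c$, and define

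$$\Gamma_K=\frac{\sum_{k<K}(\nu\eta_k^2+\eta_k^3)}{(1+\sum_{k<K}\eta_k)^{1/2}} .$$

If $\Gamma_K\ge C$, there are adjacent datasets for which the two laws of $x_K$ have total variation distance at least $c\min\{1,\Gamma_K/n\}$. The losses and their first eight derivatives are bounded by $1$.

**Remark 4.8.** For $B=1$, this matches Theorem 4.4 up to logarithms at the worst iterate of every non-increasing schedule. Indeed, some $j\le K$ satisfies $j\eta_{j-1}^3\ge\sum_{k<K}\eta_k^3/\log(eK)$. When this quantity is at least $1$, monotonicity gives $\Gamma_j^2\ge j\eta_{j-1}^3/2$. For schedules $\eta_k\propto(k+1)^{-a}$, the critical exponent is therefore $a=1/3$. Composition would place it at $a=1$.

## 5 Improved Privacy under Higher-Order Smoothness

The lower bound weakens as the mini-batch grows. For smoother losses, the upper bound improves at the same rate.

**Assumption 5.1 (Higher-order smoothness).** Every loss satisfies $\beta\|\nabla^jf_i\|\le(\beta\bar L)^{j/2}$ for $3\le j\le8$.

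Any uniform bounds on these derivatives give this assumption after enlarging $\bar L$.

**Theorem 5.2.** Under Assumptions 4.2, 4.3 and 5.1, let $\eta_k\equiv\eta$ with $\bar L\eta\le1/\Lambda$. Algorithm 1 is $(\varepsilon,\delta)$-private with

$$\varepsilon=\frac{\Lambda^C}{n}\Big(N+K\nu^2(\bar L\eta)^3+K(\bar L\eta)^5\Big)^{1/2},$$

provided that $\varepsilon\le1$.

For a constant step size with $K\eta\ge1$, we have $\Gamma_K^2\asymp K(\nu^2\eta^3+\eta^5)$. So Theorems 4.7 and 5.2 agree up to logarithms for every $B$, as soon as this quantity exceeds a constant. The table lists the resulting cost of one step.

| Setting | Contribution to $n^2\varepsilon^2$ |
|---|---|
| Composition bound, any $B$ | $\eta$ |
| Worst case, $B=1$ | $\eta^3$ |
| Worst case, $B\le n/2$ | $\eta^3/B^2+\eta^5$ |
| Worst case, $B=n$ | $\eta^5$ |

## 6 Proof Outline

### 6.1 Proof Technique and Novelty

**Proof technique.** We cut the run into short *windows* and compare each window with a reversible diffusion. We then group the windows into *blocks* whose squared errors have a small sum. A block may last exponentially long. We prove that each block has privacy parameter $\Lambda^C/n$ from every starting point, and we compose over the blocks.

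**Technical novelty.** The comparison error of a block does not decrease with $n$, so the triangle inequality cannot give the factor $1/n$. To obtain it, we embed the two adjacent runs at $\theta=0$ and $\theta=1$ in a family of kernels that is polynomial in $\theta$. We study this family on a disc of radius $n/\Lambda^C$.

On the real diameter of the disc, comparison with the diffusion controls probabilities up to constant factors. On the whole disc, an $L^2$ argument gives the crude bound $\exp(\Lambda^C)$. The crude bound shows that probabilities are close to polynomials of low degree in $\theta$. Bernstein's inequality then gives the factor $1/n$.

### 6.2 Construction of the Interpolating Family

Replacing $x$ by $\sqrt{\beta\bar L}\,x$, $f_i$ by $\beta f_i$ and $\eta_k$ by $\bar L\eta_k$, we may assume $\beta=\bar L=1$. Each derivative bound in the assumptions then holds with constant $1$. We may also assume $f_i\in C_b^\infty$, since mollification preserves the bounds and the laws of the trajectories converge in total variation.

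Let $C_0$ be a large absolute constant, and set

$$q=\lceil C_0\Lambda\rceil,\qquad\tau=q^{-5}.$$

We write $a\lesssim b$ for $a\le q^Cb$. The condition $\varepsilon\le1$ allows us to assume $n\ge q^{10}$.

Let $H_t=e^{t\Delta}$ be the heat semigroup. For complex $U\in C_b^\infty$, let $S^U_t$ be the semigroup generated by $\mathcal L_U=\Delta-\nabla U\cdot\nabla$. A *generalized step* of length $\eta$ is an operator

$$P\varphi(x)=\int(H_\eta\varphi)\big(x+\eta b_\omega(x)\big)\,\mathfrak m(d\omega).$$

Here $\mathfrak m$ is a complex measure of mass $1$ and total variation at most $3$, and the drifts $b_\omega:\mathbb R^d\to\mathbb C^d$ form a bounded family in $C_b^\infty$. The formula makes sense because $H_\eta\varphi$ is entire. A drift or a step is *$r$-regular* if all partial derivatives of the drifts of order at most $r$ are bounded by an absolute constant, fixed before $C_0$.

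Fix adjacent datasets with average losses $f$ and $\hat f$, and put $V_\theta=(1-\theta)f+\theta\hat f$.

**Lemma 6.1.** There are drifts $b_\omega$ and measures $\mathfrak m_\theta$, polynomial in $\theta$, that define generalized steps $P^\theta_\eta$ for all complex $|\theta|\le n$, with these properties.

1. $P_\eta^0$ and $P_\eta^1$ are the SGLD kernels of the two datasets, and $P^\theta_\eta$ is a real operator for real $\theta$.
2. The steps are $1$-regular, and their mean drift is $b=\int b_\omega\,d\mathfrak m_\theta=-\nabla V_\theta$.
3. Under Assumption 5.1 the steps are $6$-regular. The entries of $\Sigma_\theta=\int b_\omega b_\omega^\top d\mathfrak m_\theta-bb^\top$, and their derivatives up to order six, are then bounded by $C\nu$.

### 6.3 Approximation of a Window by a Diffusion

Let $q'=q/(q-1)$. For an operator $T$ on $C_b^\infty$ and $t\ge0$, let $\|T\|_t$ be the least $a$ such that

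$$|T\varphi(x)|\le a\big(H_t|\varphi|^{q'}(x)\big)^{1/q'}\qquad\text{for all }x,\varphi .$$

For $t>0$, this says that the kernel of $T$ at each $x$ has a density relative to $\mathcal N(x,2tI)$ with $L^q$ norm at most $a$. The semigroup property and a comparison of Gaussian densities give

$$\|T_1T_2\|_{s+t}\le\|T_1\|_s\|T_2\|_t,\qquad\text{and}\qquad\|T\|_t\le(t/s)^{d/2}\|T\|_s\ \text{ if }0<s\le t. \tag{6.1}$$

**Lemma 6.2.** Let $1\le r\le6$ and $0<t\le3\tau$. Let $T$ be a product of $r$-regular steps of total length $t$, or let $T=S_t^U$ with $r$-regular $\nabla U$. Then:

1. $\|T-H_t\|_t\le1/q$.
2. $\|\partial^\alpha T\partial^{\alpha'}\|_t\lesssim t^{-(|\alpha|+|\alpha'|)/2}$ whenever $|\alpha|+|\alpha'|\le r$.
3. Every iterated commutator of $T$ with at most $r$ partial derivatives has $\|\cdot\|_t\le C$.

**Lemma 6.3.** Let $\eta_0,\dots,\eta_{\ell-1}$, with $\ell\le K$, have sum $t\le3\tau$ and maximum $\bar\eta$. For $|\theta|\le n$,

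$$\big\|P^\theta_{\eta_0}\cdots P^\theta_{\eta_{\ell-1}}-S_t^{V_\theta}\big\|_t\lesssim\bar\eta .$$

For the sharper estimate, we observe the chain after half of the Gaussian noise of a step has been added. Define

$$F^\theta_\eta\varphi(x)=\int(H_{\eta/2}\varphi)(x+\eta b_\omega(x))\,\mathfrak m_\theta(d\omega),\qquad\tilde P^\theta_\eta=H_{\eta/2}F_\eta^\theta .$$

Then $P_\eta^\theta=F^\theta_\eta H_{\eta/2}$, and $F^\theta_\eta$ is a generalized step of length $\eta/2$ with drifts $2b_\omega$.

**Lemma 6.4.** Under Assumption 5.1, let $\eta\le\tau/(8d)$ and $t=\ell\eta\in[\tau,3\tau]$. Put $\tilde V_\theta=V_\theta+\frac\eta4\nabla V_\theta\cdot\nabla V_\theta$. For $|\theta|\le n$,

$$\big\|(\tilde P^\theta_\eta)^\ell-S_t^{\tilde V_\theta}\big\|_t\lesssim\nu\eta+\eta^2 .$$

### 6.4 Privacy of a Block

The next two lemmas treat real and complex potentials respectively.

**Lemma 6.5.** Let $U,\hat U\in C_b^\infty$ be real, with $|U|,|\hat U|\le q$ and $|U-\hat U|\le q^{-3}$. Let $\varphi$ be smooth, $[0,1]$-valued, and supported in a ball of radius $2qK$. For all $t_0\ge\tau$ and $T\ge0$,

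$$H_{t_0}S_T^{\hat U}\varphi\le2H_{t_0}S_T^U\varphi+e^{-q}.$$

**Lemma 6.6.** Let $U\in C_b^\infty$ satisfy $|\nabla U|\le C$ and $|\operatorname{Im}U|\le\pi/16$. Let $Q_1,\dots,Q_J$, with $J\le K$, be products of generalized steps such that

$$\|Q_j-S^U_{t_j}\|_{t_j}\le\epsilon_j,\qquad t_j\in[\tau,3\tau],\qquad\sum_{j=1}^J\epsilon_j^2\le q^{-2}. \tag{6.2}$$

Then $Q_1\cdots Q_J$ has norm at most $C$ on $L^2(e^{-\operatorname{Re}U}dx)$.

A *window* is a product of operators of the forms $P^\theta_\eta$, $F_\eta^\theta$ and $H_s$ with total length in $[\tau,3\tau]$.

**Proposition 6.7.** Let $Q^\theta_0,\dots,Q^\theta_J$, with $J<K$, be windows of lengths $t_0,\dots,t_J$. Let $U_\theta$ be $V_\theta$ or, under Assumption 5.1, $\tilde V_\theta$. Suppose that (6.2) holds with $U=U_\theta$ for all $|\theta|\le n$. Then the block $Q^\theta=Q^\theta_0\cdots Q^\theta_J$ satisfies

$$Q^0(x,\cdot)\approx_{q^7/n,\;e^{-q/4}}Q^1(x,\cdot)\qquad\text{for every }x .$$

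Theorems 4.4 and 5.2 follow by counting blocks. The details are in Appendix A.

## 7 Conclusion

On smooth non-convex losses, the worst-case long-run cost of one SGLD step to the squared privacy parameter is of order $(\nu^2\eta^3+\eta^5)/n^2$. The cubic upper bound needs only Lipschitz gradients and holds for every non-increasing schedule. Neither bound requires the chain to mix. The optimal dependence on the dimension and the inverse temperature remains open, as does the least smoothness needed for the quintic rate.

## Appendix A. Proofs of the Main Results

We use two standard facts.

**Composition** (Kairouz et al., 2017, Theorem 3.5). Suppose two Markov chains have the same initial law, and their $j$-th kernels are $\approx_{\varepsilon_j,\delta_j}$ from every state. Put $v=\sum_j\varepsilon_j^2$. Then the laws of their trajectories are $\approx_{\varepsilon',\delta'}$ with

$$\varepsilon'=\sqrt{2qv}+v/2,\qquad\delta'=e^{-q}+\sum_j\delta_j .$$

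**Subsampling** (Balle et al., 2018). An $(\varepsilon_0,\delta_0)$-private mechanism applied to a uniform subset of size $B$ is $\big(\log(1+\frac Bn(e^{\varepsilon_0}-1)),\frac Bn\delta_0\big)$-private.

Given its batch, an SGLD step is a Gaussian mechanism whose ratio of sensitivity to noise is at most $\sqrt{2\eta}/B$. It is therefore $(C\sqrt{q\eta}/B,e^{-q})$-private. Since $\eta\le1/\Lambda$, subsampling shows that

$$\text{one SGLD step is }\big(C\sqrt{q\eta}/n,\;e^{-q}\big)\text{-private.} \tag{A.1}$$

### A.1 Proof of Proposition 6.7

Fix $x$ and a smooth $[0,1]$-valued $\varphi$ supported within distance $2qK$ of $x$. Put

$$g(\theta)=Q^\theta\varphi(x),\qquad\Theta=nq^{-4}.$$

The function $g$ is a polynomial. For $|\theta|\le\Theta$ we have $|U_\theta|\le q$ and $|U_\theta-U_0|\le q|\theta|/n\le q^{-3}$.

**Real $\theta$.** Let $\bar g(\theta)=H_{t_0}S^{U_\theta}_{t_1+\dots+t_J}\varphi(x)$. We compare $Q^\theta_j$ with $S_{t_j}^{U_\theta}$ for $j\ge1$. We compare $Q_0^\theta$ with $H_{t_0}$, with error $\epsilon_0=1/q$ by Lemma 6.2.

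Fix $j$ and a starting point. Let $W$ and $\bar W$ be the densities of the two kernels relative to the Gaussian. Both are real and have mean one, and $\bar W\ge0$. Moreover $\|W-\bar W\|_{L^q}\le\epsilon_j$ and $\|\bar W-1\|_{L^q}\le1/q$. By Markov's inequality, the set

$$\mathcal Z=\{\bar W<1/2\}\cup\{|W-\bar W|>e\epsilon_j\}$$

has Gaussian measure at most $2e^{-q}$. By Cauchy–Schwarz, $|W|$ and $\bar W$ give it mass at most $Ce^{-q/2}$. Outside $\mathcal Z$ we have $|W/\bar W-1|\le2e\epsilon_j$.

Consequently the probability density $W_+/\int W_+$ is within $Ce^{-q/2}$ of $W$ in $L^1$, and it is $\approx_{C\epsilon_j,\,Ce^{-q/2}}$ to $\bar W$. Replacing every window by this probability kernel changes $g(\theta)$ by at most $CKe^{-q/2}$. Composition with $v\le Cq^{-2}$ now gives

$$|g(\theta)|\le2\bar g(\theta)+CKe^{-q/2},\qquad\bar g(0)\le2g(0)+CKe^{-q/2}.$$

Lemma 6.5 gives $\bar g(\theta)\le2\bar g(0)+e^{-q}$. Hence

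$$|g(\theta)|\le A:=8g(0)+e^{-q/3}\qquad\text{for }-\Theta\le\theta\le\Theta. \tag{A.2}$$

**Complex $\theta$.** We have $\|Q_0^\theta\|_{t_0}\le2$ and $q'\le2$, and the heat kernel at time $t_0$ is at most $\tau^{-d/2}$. Lemma 6.6 and $|U_\theta|\le q$ therefore give, for $|\theta|\le\Theta$,

$$|g(\theta)|\le2\tau^{-d/4}\|Q_1^\theta\cdots Q^\theta_J\varphi\|_{L^2(dx)}\le C\tau^{-d/4}e^{q}(4qK)^{d/2}\le e^{q^2}. \tag{A.3}$$

**The factor $1/n$.** Let $\Pi$ be the Taylor polynomial of $g$ at $0$ of degree $D=4q^2$. By (A.3) and Cauchy's estimates,

$$|g-\Pi|\le e^{q^2}2^{-D}\le e^{-q^2}\qquad\text{on }|\theta|\le\Theta/2 .$$

So (A.2) gives $|\Pi|\le2A$ on $[-\Theta/2,\Theta/2]$. Bernstein's inequality yields $|\Pi'(\theta)|\le2AD/\sqrt{\Theta^2/4-\theta^2}$ on that interval. Integrating over $[0,1]$,

$$|g(1)-g(0)|\le\frac{Cq^6}{n}\big(8g(0)+e^{-q/3}\big)+2e^{-q^2}.$$

For $\theta\in\{0,1\}$ the drifts are bounded by $2$ and the total length is at most $K$. Thus $Q^\theta(x,\cdot)$ has mass at most $e^{-q}$ at distance more than $qK$ from $x$. A smooth cutoff removes the support restriction on $\varphi$ at this additive cost. Approximating indicators by smooth functions completes the proof. ∎

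### A.2 Proof of Theorem 4.4

Write the bound of Lemma 6.3 as $q^{C_1}\bar\eta$, and let $\eta_*=\min\{\tau,q^{-C_1-2}\}$. We divide the run into single steps and blocks, and we bound the sum $v$ of their squared privacy parameters.

Treat each step with $\eta_k>\eta_*$ by (A.1). For these steps $\eta_k\lesssim\eta_k^3$, so they contribute $\lesssim n^{-2}\sum_k\eta_k^3$.

The release times cut the remaining steps into at most $N$ segments. Cut each segment greedily into windows of length in $[\tau,2\tau]$, followed by a remainder of length less than $\tau$. By (A.1), each remainder contributes $\lesssim n^{-2}$.

Within a segment, let $\bar\eta_j$ be the largest step of window $j$, and let $\epsilon_j=q^{C_1}\bar\eta_j\le q^{-2}$. Since the schedule is non-increasing,

$$\tau\bar\eta_{j+1}^2\le\sum_{k\in\text{window }j}\eta_k^3 .$$

Summing over all segments gives $\sum_j\epsilon_j^2\lesssim N+\sum_k\eta_k^3$.

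Group the windows of each segment greedily into blocks with $\sum\epsilon_j^2\le q^{-2}$. Every block except the last of its segment has $\sum\epsilon_j^2\ge q^{-2}/2$. So the number of blocks is $\lesssim N+\sum_k\eta_k^3$. By Proposition 6.7, each contributes $q^{14}/n^2$.

Altogether $v\lesssim n^{-2}(N+\sum_k\eta_k^3)$. Every released iterate is an endpoint of a piece. Composition gives the claimed $\varepsilon$, with additive parameter at most $Ke^{-q/4}+e^{-q}\le\delta$. ∎

### A.3 Proof of Corollary 4.5

We work in the original units. Let $\chi$ be a fixed smooth radial cutoff that equals $1$ on the unit ball and vanishes outside the ball of radius $2$. The losses $\chi(x/R)(f_i(x)-f_i(0))$ satisfy Assumption 4.2 with the stated $M$ and $G$, and their gradients are $(G/R)$-Lipschitz. Theorem 4.4 applies to them. The original and modified runs agree until they leave the ball of radius $R$. It suffices to show that this has probability at most $\delta$, since the additive parameter is then at most $(2+e)\delta$.

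Let $s=\beta m/12$ and $|x_k|\le R$. The assumptions give $m\le L$, $\eta_km\le1/2$ and $\eta_k\beta G^2\le1$. Let $g_k$ be the mini-batch gradient, $y=x_k-\eta_kg_k$ and $u=4s\eta_k/\beta$. Integrating the Gaussian noise gives

$$\mathbb E\big[e^{s|x_{k+1}|^2}\,\big|\,y\big]=(1-u)^{-d/2}e^{s|y|^2/(1-u)} .$$

Also $|y|^2\le|x_k|^2-2\eta_kx_k\cdot g_k+\eta_k/\beta$. The variable $x_k\cdot g_k$ is bounded by $G|x_k|$ and has conditional mean at least $m|x_k|^2-b_0$. Hoeffding's lemma gives

$$\mathbb E\big[e^{s|x_{k+1}|^2}\,\big|\,x_k\big]\le\exp\Big(s(1-\eta_km)|x_k|^2+Cs\eta_k(b_0+d/\beta)\Big)\le e^{s|x_k|^2}+e^{C(\beta b_0+d)} .$$

For the last inequality, separate the cases according to whether $m|x_k|^2\ge C(b_0+d/\beta)$. Stopping at the first exit and applying Markov's inequality bounds the exit probability by

$$e^{-sR^2}\big(e^{sR_0^2}+Ke^{C(\beta b_0+d)}\big)\le\delta .\qquad∎$$

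### A.4 Proof of Theorem 4.7

Let $a=10^{-3}$, $\alpha_i=\mathbf 1\{i\le n/2\}$ and $\bar\alpha=n^{-1}\sum_i\alpha_i\in[2/5,1/2]$. For $0\le r\le n/2$, define the dataset $\mathcal D_r$ by

$$f_i(x)=a\big(\alpha_i\cos x+\mathbf 1\{i\le r\}\sin2x\big).$$

Consecutive datasets are adjacent. Put $\vartheta=r/n$ and $t_k=\sum_{j<k}\eta_j$. Let $b_I=-B^{-1}\sum_{i\in I}f_i'$ be the mini-batch drift, and let $b^0_I$ be its version for $\mathcal D_0$. For each fixed $j$,

$$\mathbb E\|b_I-b_I^0\|_{C^j}\le C_j\vartheta. \tag{A.4}$$

Under $\mathcal D_0$ all losses are even, so every $x_k$ is symmetric. We show that under $\mathcal D_r$ the chain drifts to the left.

**Step 1: mixing on the circle.** Consider consecutive steps of total length in $[10,11]$. The relative entropy of SGLD with respect to the driftless walk is at most $11(3a)^2/4$. Modulo $2\pi$, that walk ends within $10^{-3}$ of uniform in total variation. So these steps contract total variation on the circle by a factor of at least $2$.

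It follows that $|\operatorname{Cov}(f'(x_k),f'(x_l))|\le Ce^{-c|t_k-t_l|}$. Since $x_K+\sum_{k<K}\eta_kf'(x_k)$ is a martingale with variance at most $Ct_K$,

$$\operatorname{Var}(x_K)\le Ct_K. \tag{A.5}$$

Let $W$ and $W^0$ be the one-step densities relative to $\mathcal N(x,2\eta)$ under $\mathcal D_r$ and $\mathcal D_0$. By (A.4), $\|W-W^0\|_{L^4}\le C\sqrt\eta\,\vartheta$. By Jensen's inequality, $\|1/W^0\|_{L^2}\le C$. The one-step $\chi^2$-divergence is therefore at most $C\eta\vartheta^2$. The chain rule for relative entropy, Pinsker's inequality and the contraction give

$$\sup_k\big\|\operatorname{Law}_{\mathcal D_r}(x_k\bmod2\pi)-\operatorname{Law}_{\mathcal D_0}(x_k\bmod2\pi)\big\|_{TV}\le C\vartheta. \tag{A.6}$$

**Step 2: a corrected coordinate.** Write $\langle\cdot\rangle$ for the average over a period. For smooth $\chi$ with periodic derivative, Taylor expansion in $\eta$ of the SGLD kernel gives

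$$P_\eta\chi=\chi+\sum_{j=1}^3\eta^jA_j\chi+O(\eta^4),\qquad A_j=\frac1{j!}\sum_{l=0}^j\binom jl\mathbb E[b_I^l]\,\partial^{2j-l}.$$

Here $A_1\chi=e^f(e^{-f}\chi')'$. For periodic $\psi$, the equation $A_1\chi=\psi$ has a periodic solution exactly when $\langle e^{-f}\psi\rangle=0$.

Let $\chi_0'=e^f/\langle e^f\rangle$, so that $A_1\chi_0=0$ and $\chi_0(x)-x$ is periodic. Define constants $v_1,v_2$ and periodic functions $\chi_1,\chi_2$ by

$$A_1\chi_1+A_2\chi_0=v_1,\qquad A_1\chi_2+A_2\chi_1+A_3\chi_0=v_2,$$

with $\chi_j(0)=0$ for $j=0,1,2$. Then $X_\eta=\chi_0+\eta\chi_1+\eta^2\chi_2$ satisfies

$$P_\eta X_\eta-X_\eta=v_1\eta^2+v_2\eta^3+\eta^4\varrho_\eta,$$

where $\varrho_\eta$ is periodic and bounded by $C$.

For $r=0$, reflection symmetry makes every $\chi_j$ and $\varrho_\eta$ odd, and it gives $v_1=v_2=0$. By (A.4) and the integral form of the Taylor remainder, passing from $\mathcal D_0$ to $\mathcal D_r$ changes $\varrho_\eta$ by at most $C\vartheta$. Together with (A.6), this gives $|\mathbb E\varrho_\eta(x_k)|\le C\vartheta$.

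Finally, $|X_\eta(x)-x|\le C$ and $|X_{\eta_k}-X_{\eta_{k+1}}|\le C(\eta_k-\eta_{k+1})$. Telescoping gives

$$\mathbb Ex_K\le C+\sum_{k<K}\big(v_1\eta_k^2+v_2\eta_k^3+C\vartheta\eta_k^4\big). \tag{A.7}$$

**Step 3: the coefficients.** Write $p=f'$ and $Z=\langle e^f\rangle\langle e^{-f}\rangle$. First take the deterministic drift $b_I=-p$. If $\chi'=e^fu$, direct differentiation gives

$$e^{-f}A_2\chi=\tfrac12\big[(p''+pp')u+3p'u'+pu''+u'''\big].$$

If $\chi'=e^f$, it gives

$$e^{-f}A_3\chi=\tfrac16\big[p^2p''+6pp'^2+2pp'''+10p'p''+p''''\big].$$

The first identity shows that $v_1=0$ and $\chi_1'=\chi_0'\,(\text{const}-p'/2-p^2/4)$. Using $\langle p^2p''\rangle=-2\langle pp'^2\rangle$, the two identities then give

$$Zv_2=-\tfrac12\langle pp'^2\rangle+\tfrac23\langle pp'^2\rangle=\tfrac16\langle pp'^2\rangle .$$

Now restore the mini-batch noise. Let $\Sigma$ and $\kappa_3$ be the second and third central moments of $b_I$. They are the empirical central moments of the $-f_i'$ multiplied by $\nu$ and by $\nu\frac{n-2B}{B(n-2)}$, respectively. In every fixed $C^j$ norm they are $O(\nu)$, and they differ from their values under $\mathcal D_0$ by $O(\nu\vartheta)$.

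The operator $A_2$ gains the term $\frac12\Sigma\partial^2$, so $v_1=\langle\Sigma p\rangle/(2Z)$. The additional terms in $v_2$ are linear or quadratic in $(\Sigma,\kappa_3)$, with coefficients depending smoothly on $f$. Their sum vanishes under $\mathcal D_0$, so it is $O(\nu\vartheta)$.

For our losses $p=a(-\bar\alpha\sin x+2\vartheta\cos2x)$, and

$$\Sigma=\nu a^2\big[\bar\alpha(1-\bar\alpha)\sin^2x-4\vartheta(1-\bar\alpha)\sin x\cos2x+4\vartheta(1-\vartheta)\cos^22x\big].$$

Averaging over a period,

$$\langle\Sigma p\rangle=-\tfrac32a^3\bar\alpha(1-\bar\alpha)\nu\vartheta,\qquad\langle pp'^2\rangle=-\tfrac32a^3\bar\alpha^2\vartheta .$$

Thus $v_1\le-c\nu\vartheta$ and $v_2\le-c\vartheta+C\nu\vartheta$. For small $\eta_0$, (A.7) becomes

$$\mathbb Ex_K\le C-c\,\vartheta\,\Gamma_K\sqrt{1+t_K}.$$

**Step 4: an adjacent pair.** Take $r=\lceil C_2n/\Gamma_K\rceil$ for a large absolute constant $C_2$. If $\Gamma_K\ge4C_2$, then $r\le n/2$. By (A.5) and Chebyshev's inequality, $\mathbb P(x_K\ge0)\le1/4$ under $\mathcal D_r$. This probability is $1/2$ under $\mathcal D_0$. Some consecutive pair among $\mathcal D_0,\dots,\mathcal D_r$ therefore has distance at least $1/(4r)\ge c\min\{1,\Gamma_K/n\}$. ∎

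### A.5 Proof of Theorem 5.2

Choose $\eta_*=q^{-C}$ so that Lemma 6.4 applies for $\eta\le\eta_*$ with error at most $q^{-2}$. If $\eta>\eta_*$, then $K\eta\lesssim K\eta^5$, and (A.1) with composition proves the theorem.

Otherwise let $\ell=\lceil\tau/\eta\rceil+1$. The identity $H_{\eta/2}P^\theta_\eta=\tilde P_\eta^\theta H_{\eta/2}$ gives

$$(P_\eta^\theta)^{(J+1)\ell}=Q_0^\theta Q_1^\theta\cdots Q_J^\theta H_{\eta/2},\qquad Q_0^\theta=(P^\theta_\eta)^{\ell-1}F_\eta^\theta,\qquad Q_j^\theta=(\tilde P^\theta_\eta)^\ell\ \ (j\ge1).$$

Each $Q_j^\theta$ is a window. The final factor $H_{\eta/2}$ adds data-independent noise, which preserves privacy. So Proposition 6.7 applies with $U_\theta=\tilde V_\theta$ and $\epsilon_j\lesssim\nu\eta+\eta^2$, as long as $\sum_j\epsilon_j^2\le q^{-2}$.

There are at most $K\eta/\tau$ windows in the run. Form blocks and treat the remainders as in Section A.2. The number of blocks is $\lesssim N+K\eta(\nu^2\eta^2+\eta^4)$, and composition completes the proof. ∎

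## Appendix B. Proofs of the Lemmas in Section 6

### B.1 Proof of Lemma 6.1

Suppose the datasets differ at index $1$. Let $b_I$ and $\hat b_I$ be their mini-batch drifts, and let $w=\nabla f_1-\nabla\hat f_1$. Then $\hat b_I=b_I+\mathbf 1\{1\in I\}w/B$. For an entire function $\Phi$ on $\mathbb C^d$, define pointwise in $x$

$$\mathbb E_\theta\Phi=(1-\theta)\mathbb E\Phi(b_I)+\theta\,\mathbb E\Phi(\hat b_I)+\frac{\theta(\theta-1)}{2n^2}\nabla^2\Phi(0)[w,w]. \tag{B.1}$$

Cauchy's formula on the circle $|\zeta|=2$ gives

$$\Phi(b_I+w/B)-\Phi(b_I)=\frac1{2\pi i}\oint\frac{\Phi(b_I+\zeta w)}{B\zeta(\zeta-1/B)}\,d\zeta,\qquad\tfrac12\nabla^2\Phi(0)[w,w]=\frac1{2\pi i}\oint\frac{\Phi(\zeta w)}{\zeta^3}\,d\zeta .$$

The two measures on the circle have total variation at most $1/B$ and $1/4$. The first is used only when $1\in I$, which has probability $B/n$. So $\mathbb E_\theta$ is integration against a complex measure $\mathfrak m_\theta$ on the drifts $b_I$, $b_I+\zeta w$ and $\zeta w$. Its mass is $1$, and for $|\theta|\le n$ its total variation is at most

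$$1+\frac{|\theta|}{n}+\frac{|\theta(\theta-1)|}{4n^2}\le3 .$$

These drifts have the stated regularity. Properties 1 and 2 follow from (B.1).

Applying (B.1) to quadratic $\Phi$ gives $\Sigma_\theta=\Sigma_0+\theta(\Sigma_1-\Sigma_0)$. The last term of (B.1) cancels the covariance $\theta(1-\theta)ww^\top/n^2$ created by mixing the two means. Finally,

$$\Sigma_0=\nu\Big(\frac1n\sum_i\nabla f_i\nabla f_i^\top-\nabla f\nabla f^\top\Big),$$

and the same formula holds for $\Sigma_1$. So $\Sigma_0=O(\nu)$ and $\Sigma_1-\Sigma_0=O(\nu/n)$, together with six derivatives. ∎

### B.2 Proof of Lemma 6.2

Let $X_s=x+\sqrt2B_s$. We have $T\varphi(x)=\mathbb E[Z\varphi(X_t)]$ for a Girsanov weight $Z$. For a product of steps with grid times $t_k$,

$$Z=\prod_kW_k,\qquad W_k=\int\exp\Big(\tfrac12b_\omega\cdot(X_{t_{k+1}}-X_{t_k})-\tfrac{\eta_k}4b_\omega\cdot b_\omega\Big)\,\mathfrak m_k(d\omega),$$

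where the drift is evaluated at $X_{t_k}$. For the diffusion,

$$Z=\exp\Big(\tfrac12\int_0^tb(X_s)\cdot dX_s-\tfrac14\int_0^t(b\cdot b)(X_s)\,ds\Big).$$

Keep the measures $\mathfrak m_k$ fixed, and regard $Z$ as a function of a bounded, complex, time-dependent drift. Let $\varrho=1/(q\sqrt t)$. We claim that $\|Z\|_{L^q}\le C$ whenever the drift has supremum norm at most $\varrho$.

For the diffusion, this is the usual exponential martingale bound. For steps, condition on the past. Then $W_k$ has mean $1$, and Gaussian moment bounds give $\|W_k-1\|_{L^q}\le C\varrho\sqrt{q\eta_k}$. Every centered complex random variable $Y$ satisfies $\|1+Y\|_{L^q}^2\le1+(q-1)\|Y\|_{L^q}^2$ (see Ricard and Xu, 2016). Hence $\|Z\|_{L^q}^2\le\exp(Cq^2\varrho^2t)\le C$, as claimed.

The map from drifts to $Z\in L^q$ is thus holomorphic and bounded on the ball of radius $\varrho$. By Cauchy's estimates, its $j$-th derivative has norm at most $C_j\varrho^{-j}$ on the ball of radius $\varrho/2$. Our drifts are bounded by $C\le\varrho/2$, and the zero drift gives $Z=1$. So $\|Z-1\|_{L^q}\le C/\varrho\le1/q$, which proves part 1.

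For $u,v\in\mathbb R^d$, let $\gamma_s=u+(s/t)(v-u)$. In the moving coordinates $y=x-\gamma_s$,

$$\big[T\varphi(\cdot-v)\big](x+u)=T^{u,v}\varphi(x).$$

Here $T^{u,v}$ is the operator of the same type with drift $b(y+\gamma_s)-(v-u)/t$, with $s=t_k$ during step $k$. The derivatives of this drift in $(u,v)$ of orders $1$ to $r$ are bounded by $C/t$. Differentiate at $u=v=0$ and apply the chain rule. This gives

$$\|\partial^\alpha T\partial^{\alpha'}\|_t\le C(\varrho t)^{-|\alpha|-|\alpha'|}=C\big(q/\sqrt t\big)^{|\alpha|+|\alpha'|},$$

which is part 2. Differentiating along $u=v$ produces the iterated commutators. In these directions the derivatives of the drift are bounded by $C$, which proves part 3. ∎

### B.3 Proof of Lemma 6.3

Write $S_s=S_s^{V_\theta}$, $b=-\nabla V_\theta$, $\mathcal A=b\cdot\nabla$ and $b_{ij}=\partial_ib_j$. Duhamel's formula for $[\partial_j,S_{s/2}]$ gives

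$$\partial_i\partial_jS_s=(\partial_iS_{s/2})(\partial_jS_{s/2})+\int_0^{s/2}(\partial_iS_u)\,(\partial_jb)\cdot\nabla S_{s-u}\,du .$$

By Lemma 6.2 with $r=1$ and (6.1),

$$\|\partial_i\partial_jS_s\|_s\lesssim1/s\qquad(0<s\le3\tau). \tag{B.2}$$

**One step.** Let $P[a]$ be the step of length $\eta$ with the single drift $a$. Taylor's and Duhamel's formulas give $P^\theta_\eta-S_\eta=E_1-E_2-E_3$, where

$$\begin{aligned}
E_1&=P^\theta_\eta-H_\eta-\eta\mathcal AH_\eta=\eta^2\sum_{i,j}\int_0^1(1-s)\int b_{\omega,i}b_{\omega,j}\,P[sb_\omega]\,\partial_i\partial_j\;\mathfrak m_\theta(d\omega)\,ds,\\
E_2&=S_\eta-H_\eta-\int_0^\eta H_s\mathcal AH_{\eta-s}\,ds=\iint_{s,u\ge0,\ s+u\le\eta}S_s\mathcal AH_u\mathcal AH_{\eta-s-u}\,ds\,du,\\
E_3&=\int_0^\eta H_s\mathcal AH_{\eta-s}\,ds-\eta\mathcal AH_\eta=\int_0^\eta(\eta-u)\,H_u[\Delta,\mathcal A]H_{\eta-u}\,du .
\end{aligned}$$

We write the commutator in a form that involves only first derivatives of $b$:

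$$[\Delta,\mathcal A]=\sum_{i,j}\big(\partial_i\circ b_{ij}\circ\partial_j+b_{ij}\,\partial_i\partial_j\big).$$

These formulas give two estimates. First, absorb each derivative into an adjacent heat factor. In $E_1$, use that $P[a]$ is a step of length $\eta/2$ composed with $H_{\eta/2}$. All the singularities are integrable, and

$$\|P^\theta_\eta-S_\eta\|_\eta\lesssim\eta. \tag{B.3}$$

Second, commute the derivatives through the heat factors to the outside. In $E_2$, use $\partial_i\circ b_j=b_{ij}+b_j\partial_i$. This gives

$$P^\theta_\eta-S_\eta=\eta^2\sum_{|\alpha|\le1,\ |\alpha|+|\alpha'|\le2}\partial^\alpha R_{\alpha\alpha'}\partial^{\alpha'},\qquad\|R_{\alpha\alpha'}\|_\eta\lesssim1. \tag{B.4}$$

**Summation.** Let $t_k=\sum_{j<k}\eta_j$. The error of the window is

$$\sum_kP_{\eta_0}^\theta\cdots P^\theta_{\eta_{k-1}}\,(P^\theta_{\eta_k}-S_{\eta_k})\,S_{t-t_{k+1}} .$$

The steps with $t_k<\bar\eta$ or $t-t_{k+1}<\bar\eta$ have total length at most $4\bar\eta$. By (B.3), they contribute $\lesssim\bar\eta$.

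For the other steps use (B.4). Absorb $\partial^\alpha$ into the product on its left by Lemma 6.2. Absorb $\partial^{\alpha'}$ into the semigroup on its right by Lemma 6.2 and (B.2). These steps contribute

$$\lesssim\sum_k\eta_k^2\Big(\frac1{t_k}+\frac1{t-t_{k+1}}\Big)\le C\bar\eta\log(et/\bar\eta)\le C\bar\eta\log(eK)\lesssim\bar\eta .\qquad∎$$

### B.4 Proof of Lemma 6.4

Call a product of boundedly many factors *admissible* if it consists of:

- at most six partial derivatives;
- multiplications by functions whose derivatives up to order six are $\lesssim1$;
- $6$-regular steps and semigroups $S_s^{\tilde V_\theta}$, of total length at most $\eta$.

Let $\mathcal R$ denote any sum or integral of admissible products with total weight $\lesssim1$. Assumption 5.1 makes $\nabla\tilde V_\theta$ $6$-regular.

Expand $\tilde P^\theta_s$ at $s=0$ to second order, with integral remainder. Each differentiation in $s$ introduces at most two partial derivatives. With $b=-\nabla V_\theta$ and $\mathcal A=b\cdot\nabla$, we get

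$$\tilde P_\eta^\theta=I+\eta(\Delta+\mathcal A)+\frac{\eta^2}2\Big[\Delta^2+\Delta\mathcal A+\mathcal A\Delta+(bb^\top+\Sigma_\theta):\nabla^2\Big]+\eta^3\mathcal R .$$

Since $b$ is a gradient, $bb^\top:\nabla^2=\mathcal A^2-\frac12\nabla(b\cdot b)\cdot\nabla$. Also $\mathcal L_{\tilde V_\theta}=\Delta+\mathcal A-\frac\eta4\nabla(b\cdot b)\cdot\nabla$. Expanding the semigroup in the same way and subtracting gives

$$\tilde P_\eta^\theta-S_\eta^{\tilde V_\theta}=\frac{\eta^2}2\Sigma_\theta:\nabla^2+\eta^3\mathcal R=(\nu\eta^2+\eta^3)\mathcal R,$$

where the last equality uses Lemma 6.1.

Consider a term $(\tilde P^\theta_\eta)^k\,\mathcal R\,S^{\tilde V_\theta}_{t-(k+1)\eta}$ of the telescoping sum. One of its two outer factors has length at least $\tau/3$. Commute all derivatives in $\mathcal R$ to that side. The commutators this creates are bounded by part 3 of Lemma 6.2, and the outer factor absorbs the derivatives by part 2.

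Each resulting product has $\|\cdot\|_s\lesssim1$ for some $s\in[t-\eta,t]$. Since $\eta\le\tau/(8d)$, (6.1) gives the same bound for $\|\cdot\|_t$. Summing the $\ell\le1/\eta$ terms proves the lemma. ∎

### B.5 Proof of Lemma 6.5

We may assume $T>0$ and $\varphi\not\equiv0$. Fix $x$, and let $\rho_0$ be the density of $\mathcal N(x,2t_0I)$. For $s\in[0,1]$ put

$$U_s=U+s(\hat U-U),\qquad g(s)=\int\rho_0\,S_T^{U_s}\varphi\,dy\in(0,1].$$

Let $\lambda=e^{q^2}$ and $\Psi(z)=z\log(e\lambda/z)$, which is increasing on $[0,1]$.

Fix $s$, and write $S_t=S_t^{U_s}$ and $\mathcal L=\mathcal L_{U_s}$. Inner products and $L^1$ norms refer to the measure $e^{-U_s}dy$, for which $\mathcal L$ is self-adjoint.

**An entropy estimate.** Let $u,w$ be nonnegative Schwartz functions with

$$\|u\|_\infty\|w\|_1\le\lambda,\qquad\|w\|_\infty\|u\|_1\le\lambda. \tag{B.5}$$

For a horizon $T'>0$, put $u_t=S_tu$ and $w_t=S_{T'-t}w$. The number $z=\langle u_t,w_t\rangle$ does not depend on $t$, and

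$$\frac d{dt}\langle u_t\log u_t,w_t\rangle=-\big\langle|\nabla u_t|^2/u_t,\;w_t\big\rangle .$$

To justify the integrated form of this identity, replace $u_t$ by $u_t+\epsilon$ and let $\epsilon\downarrow0$. At $t=0$, the bracket on the left is at most $z\log\|u\|_\infty$. At $t=T'$, Jensen's inequality bounds it below by $z\log(z/\|w\|_1)$. Thus

$$\int_0^{T'}\big\langle|\nabla u_t|^2/u_t,\;w_t\big\rangle\,dt\le\Psi(z).$$

The same holds with $u$ and $w$ exchanged. Also $\langle\mathcal Lu_t,w_t\rangle=-\langle\nabla u_t,\nabla w_t\rangle$ does not depend on $t$. Cauchy–Schwarz therefore gives

$$\int_0^{T'}\big\langle|\nabla u_t|,|\nabla w_t|\big\rangle\,dt\le\Psi(z),\qquad|\langle\mathcal LS_{T'}u,w\rangle|\le\frac{\Psi(z)}{T'}. \tag{B.6}$$

**The derivative of $g$.** Take $u=\rho_0e^{U_s}$, $w=\varphi$ and $T'=T$, so that $z=g(s)$. Condition (B.5) holds because $\|u\|_1=1$, $\|w\|_\infty\le1$, and

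$$\|u\|_\infty\|w\|_1\le\tau^{-d/2}e^{2q}(4qK)^d\le\lambda .$$

Let $\kappa=q^{-3}$ and $h=(\hat U-U+\kappa)/(2\kappa)$, which takes values in $[0,1]$. Duhamel's formula and integration by parts give

$$\frac{g'(s)}{2\kappa}=-\int_0^T\langle u_t,\nabla h\cdot\nabla w_t\rangle\,dt=\int_0^T\langle h,\nabla u_t\cdot\nabla w_t\rangle\,dt+\int_0^T\langle hu_t,\mathcal Lw_t\rangle\,dt .$$

By (B.6), the first integral on the right has absolute value at most $\Psi(g)$. We split the second at $T/2$.

For $t\le T/2$, apply (B.6) to the pair $(hu_t,w)$ with horizon $T-t$. This pair satisfies (B.5), and its value of $z$ is at most $g$. So the integrand has absolute value at most $2\Psi(g)/T$.

For $t\ge T/2$, use $\mathcal Lw_t=-\partial_tw_t$ to write

$$\int_{T/2}^T\langle hu_t,\mathcal Lw_t\rangle\,dt=-\Big[\langle hu_t,w_t\rangle\Big]_{T/2}^T+\int_{T/2}^T\langle\mathcal LS_tu,hw_t\rangle\,dt .$$

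The boundary term has absolute value at most $g\le\Psi(g)$. Applying (B.6) to the pair $(u,hw_t)$ with horizon $t$ bounds the last integrand by $2\Psi(g)/T$.

Altogether $|g'|\le8\kappa\Psi(g)$. Equivalently, $y=\log(e\lambda/g)$ satisfies $|y'|\le8\kappa y$. If $g(1)\le e^{-q}$, there is nothing to prove. Otherwise $y(1)\le2q^2$, and

$$\log\frac{g(1)}{g(0)}=y(0)-y(1)\le2q^2(e^{8\kappa}-1)\le\log2 .\qquad∎$$

### B.6 Proof of Lemma 6.6

Norms without a subscript refer to $L^2(e^{-\operatorname{Re}U}dx)$. The resolvent equation $(\zeta-\mathcal L_U)\varphi=\psi$ has the weak form

$$\int e^{-U}\big(\zeta\varphi\bar\chi+\nabla\varphi\cdot\nabla\bar\chi\big)\,dx=\int e^{-U}\psi\bar\chi\,dx\qquad(\chi\in H^1).$$

Let $\zeta\ne0$ and $|\arg\zeta|\le3\pi/4$. After multiplication by $e^{-i(\arg\zeta)/2}$, both coefficients on the left have argument at most $7\pi/16$ in absolute value. The form is then coercive. The Lax–Milgram theorem gives a unique solution, with

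$$|\zeta|\,\|\varphi\|^2+\|\nabla\varphi\|^2\le C\|\psi\|\,\|\varphi\| .$$

So the resolvent has norm at most $C/|\zeta|$, and its gradient has norm at most $C/|\zeta|^{1/2}$. The contour integral formula for an analytic semigroup gives

$$\|S_s^U\|\le C,\qquad\|\nabla S_s^U\|\le C/\sqrt s\qquad\text{for all }s>0. \tag{B.7}$$

Let $E_j=Q_j-S_{t_j}^U$. This operator annihilates constants, and $q'\le2$. By (6.2) and the Gaussian Poincaré inequality,

$$|E_j\varphi|^2\le\epsilon_j^2\min\big\{H_{t_j}|\varphi|^2,\;2t_jH_{t_j}|\nabla\varphi|^2\big\}.$$

Since $|\nabla U|\le C$ and $t_jd\le1$, we have $H_{t_j}e^{-\operatorname{Re}U}\le Ce^{-\operatorname{Re}U}$. Integrating and using (B.7) gives

$$\|E_jS_s^U\|\le C\epsilon_j(1+s/\tau)^{-1/2}\qquad(s\ge0).$$

Fix a Schwartz function $\varphi$. Put $\varphi_j=Q_{j+1}\cdots Q_J\varphi$, $e_j=E_j\varphi_j$ for $1\le j\le J$, and $e_{J+1}=\varphi$. Then

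$$\varphi_j=\sum_{i>j}S^U_{t_{j+1}+\dots+t_{i-1}}e_i,\qquad\text{so}\qquad\|e_j\|\le C\epsilon_j\sum_{i>j}\frac{\|e_i\|}{\sqrt{i-j}} .$$

Sum over $j$ and apply Cauchy–Schwarz in $j$:

$$\sum_{j\le J}\|e_j\|\le C\Big(\log(eK)\sum_j\epsilon_j^2\Big)^{1/2}\sum_{i\le J+1}\|e_i\|\le\frac12\sum_{i\le J+1}\|e_i\| .$$

Hence $\sum_{j\le J}\|e_j\|\le\|\varphi\|$. By (B.7), $\|\varphi_0\|\le C\|\varphi\|$. ∎
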